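# Which Decisions Must Share Randomness? A Complete Criterion for Equilibrium Existence in Constrained Multi-Agent Influence Diagrams with Forgetful Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-agent influence diagram (MAID) with forgetful agents need not have a Nash equilibrium in behavioural policies. The known remedy lets every agent correlate all of its decisions. We determine how much correlation the graph calls for, in finite MAIDs without absent-mindedness where the options at a decision may be constrained by its context. Each agent's decisions split into *blocks*, and a polynomial-time test marks some blocks as *contested*. Every constrained MAID on a graph has a behavioural equilibrium if and only if each contested block is a single decision, and a pure equilibrium if and only if no block is contested. More generally, private random seeds, treated as nodes of the game, guarantee an equilibrium if and only if each contested block with several decisions observes a common seed. These criteria are also exact for unconstrained MAIDs in which every decision has a private shock and an action cost. Every graph has a least family of such seeds that guarantees an equilibrium, computable in polynomial time. This family can involve agents with sufficient recall: one agent without it can force arbitrarily many of them to correlate their decisions.

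## 1 Introduction

Multi-agent influence diagrams (MAIDs) describe a game by a directed acyclic graph of chance, decision and utility variables [10]. Much of their appeal is that conclusions can be drawn from the graph alone, before any probabilities or payoffs are known. The most basic such conclusion is that the game has a Nash equilibrium (NE) of a given kind.

Fox et al. [5] give three guarantees of this type. Sufficient information yields a pure NE, sufficient recall yields a behavioural NE (a result of Hammond et al. [7]), and every MAID has a mixed NE. There is a wide gap between the last two. Once sufficient recall fails anywhere, the only remaining guarantee lets every agent correlate all of its decisions. If an agent is a team, all of its members then need a common secret. These results do not say which failures of recall matter, or who needs to share randomness with whom.

In this paper we answer both questions for agents who may be forgetful but are not absent-minded. We look for guarantees that survive *constraints* on decisions, such as unavailable actions, trembles and commitments. Sources of shared randomness, called *seeds*, are nodes of the graph.

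Our main result, Theorem 1, gives necessary and sufficient graphical conditions for every constrained MAID on a graph to have a pure NE, a behavioural NE, or an NE that uses only the given seeds. It allows any number of agents and utility nodes, and the conditions can be checked in polynomial time. For ordinary, unconstrained MAIDs the conditions are always sufficient. They are also necessary when every decision has a private shock and an action cost.

We then show that the need for correlation spreads. A seed used by one agent can make another agent's observations worth remembering, so that the second agent needs a seed too. Proposition 4 exhibits arbitrarily long chains of this kind in ordinary MAIDs. Theorem 2 shows that the process ends in a least family of seed nodes that guarantees an NE under all constraints. The main text contains proof sketches, and the appendices contain full proofs.

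**Related Work.** Perfect recall characterises when mixed and behavioural strategies are outcome-equivalent [11, 8], which is more than equilibrium existence requires. Wichardt [19] and Fox et al. [5] give games with no behavioural NE. Čermák et al. [3] characterise existence in two-player games with A-loss recall. Their condition depends on the payoffs, since it concerns the equilibria of a perfect recall refinement. Common randomness in team games is studied in [1, 9].

Our existence proof builds on Koller and Milch's decomposition by strategic relevance [10], including their use of fully mixed placeholder rules, and on Lauritzen and Nilsson's treatment of soluble diagrams [13]. Our converse uses the parity construction from completeness proofs for value of information [4, 14], and keeps overlapping paths apart as in [15]. Carey et al. [2] describe the obstacles that such proofs meet without sufficient recall. The fact that perfect correlation needs a common source is due to Steudel and Ay [18].

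## 2 The Model

We write $\mathbf{Pa}_V$ for the parents of a node $V$, and $\mathbf{Fa}_V=\mathbf{Pa}_V\cup\{V\}$ for its family. The set of ancestors of $\mathbf W$ is $\mathrm{An}(\mathbf W)$. Every node counts as its own ancestor.

**Definition 1** ([10]). A **MAID graph** $\mathcal G$ is a finite directed acyclic graph of chance, decision and utility nodes. Each decision and utility node is owned by an agent, and utility nodes have no children. A **MAID on $\mathcal G$** specifies a finite domain for each non-utility node, a conditional probability distribution (CPD) for each chance node, and a real function of its parents for each utility node. Agent $i$ maximises $EU^i$, the expected sum of its utility nodes.

A decision $D$ *observes* its parents, and a value of $\mathbf{Pa}_D$ is a *context* for $D$. Throughout, each decision has its own decision rule. In the terminology of [5], agents may be forgetful but are not absent-minded.

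### 2.1 Constraints

**Definition 2.** A **constrained MAID** also specifies, for each decision $D$ and each context, a finite non-empty **menu** of distributions over $\mathrm{dom}(D)$. A **pure** decision rule selects an item of the menu in each context, and a **behavioural** rule selects a convex combination of items. A policy consists of a rule for each of an agent's decisions. A **mixed** policy is a distribution over pure policies.

In an *ordinary* MAID every menu consists of all point masses. Other menus express actions that are available only in some contexts, the perturbed MAIDs of [6], and interventions that fix a decision rule [7].

Each rule is used once per play, so a behavioural policy is equivalent to the mixed policy that chooses independently at every context. An NE of any kind is therefore a profile of mixed policies from which no agent gains by a pure deviation.

### 2.2 Seeds

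**Definition 3.** Some chance nodes of $\mathcal G$ may be designated as **seeds**, provided that each is observed by at most one agent. A mixed policy is **seeded** if it can be generated as follows. The agent draws independent finite random variables, with distributions of its choice: one $\xi_Z$ for each seed $Z$ it observes, and one $\xi_D$ for each of its decisions. The pure rule at $D$ is then a function of $\xi_D$ and of those $\xi_Z$ with $Z\in\mathbf{Pa}_D$.

Thus a seed is a chance node to whose value the agent may append extra randomness. With no seeds, the seeded policies are the behavioural ones. A seed observed by all of an agent's decisions acts like the correlation variable of [5] and gives all mixed policies. Seeds may overlap in any way.

## 3 Forgetfulness and Contested Blocks

Let $\mathbf U_D$ be the set of utility nodes that descend from $D$ and belong to its owner. For a non-utility node $V\ne D$, we say that $D$ **relies on** $V$, written $D\triangleright V$, if a new mechanism parent $\mathsf M_V$ of $V$ is d-connected to $\mathbf U_D$ given $\mathbf{Fa}_D$. This is $s$-reachability [10]. An agent has **sufficient recall** if reliance among its decisions is acyclic [16]. The graph has **sufficient information** if reliance among all decisions is acyclic [5].

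**Definition 4.** The **blocks** of an agent are the strongly connected components of reliance restricted to that agent's decisions. The **block graph** has an edge $K\to K'$ when $K$ and $K'$ have *different* owners and some member of $K$ relies on some member of $K'$. A block is **contested** if it lies on a directed cycle of the block graph.

Reliance between two blocks of the same agent is left out on purpose. The earlier block depends on the value that the later one can achieve, but not on which optimal policy achieves it.

**Example 1.** Alice and Bob simultaneously choose sites $A_0$ and $B$ for their shops. Two of Alice's staff then order stock ($A_1$ and $A_2$), each observing only $A_0$. Alice's utility node has all four decisions as parents. Bob's has parents $A_0$ and $B$.

Alice lacks sufficient recall, because $A_1$ and $A_2$ rely on each other. Indeed, reliance connects all four decisions strongly. However, Bob relies on neither $A_1$ nor $A_2$, so the only contested blocks are $\{A_0\}$ and $\{B\}$. If Bob's utility also depends on $A_1$, then $\{A_1,A_2\}$ becomes contested.

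## 4 Existence of Equilibria under Imperfect Recall

We say that $\mathcal G$ has **private shocks and action costs** if every decision $D$ has a chance parent observed by no other decision, and the owner of $D$ has a utility node whose parents include $\mathbf{Fa}_D$.

**Theorem 1.** *Let $\mathcal G$ be a MAID graph with any set of seeds.*

1. *Every constrained MAID on $\mathcal G$ has a pure NE if and only if no block is contested.*
2. *Every constrained MAID on $\mathcal G$ has a behavioural NE if and only if every contested block is a single decision.*
3. *Every constrained MAID on $\mathcal G$ has a seeded NE if and only if, for every contested block with two or more decisions, some seed is observed by all of them.*

*If $\mathcal G$ has private shocks and action costs, all three equivalences also hold with "ordinary" in place of "constrained".*

The conditions involve only d-separation and strongly connected components, so they can be checked in polynomial time. Under sufficient information no block is contested, and under sufficient recall every block is a single decision. The three guarantees in [5] are therefore special cases. The graph of Example 1 always has a behavioural NE, although neither of those properties holds.

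### 4.1 Soundness

**Proposition 1.** *Suppose that every contested block with two or more decisions observes a common seed. Then every constrained MAID on $\mathcal G$ has an NE in which the blocks draw their pure policies independently and uncontested blocks do not randomise. The draw of block $K$ needs at most $1+|\mathrm{dom}(\bigcup_{D\in K}\mathbf{Fa}_D)|$ values.*

*Proof sketch.* Nodes on which a block does not rely affect its problem only by reweighting the values of its common parents. We can therefore give each block an auxiliary payoff that depends only on its successors in the block graph. Uncontested blocks maximise this payoff, and cycles are solved by a fixed point. An exchange argument shows that no agent gains by changing several blocks at once. ∎

For bounded blocks, domains and in-degrees, this NE is described by a number of real parameters that is linear in the size of the graph.

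### 4.2 Completeness

**Proposition 2.** *Let $K$ be a contested block of $\mathcal G$. There is a constrained MAID on $\mathcal G$ in which each $D\in K$ has two pure rules, $t_D=\pm1$, with the following property. In every mixed NE, the $t_D$ for $D\in K$ are almost surely equal, and their common value takes each sign with positive probability.*

*Proof sketch.* We give a binary switch to each decision in $K$ and on a shortest loop through $K$. Parity constructions reward the members of $K$ for agreeing, and make each decision on the loop track the next. The constructions interfere with one another, because decisions see all the signals that pass through their parents. We show that the interference has a known sign, and that some link of the loop can be reversed without reversing any other. The loop then turns any deterministic choice by $K$ into a reason to make the opposite choice. ∎

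**Proposition 3.** *If $\mathcal G$ has private shocks and action costs, there is an ordinary MAID on $\mathcal G$ whose mixed NEs map to mixed NEs of the game constructed for Proposition 2. The map acts on each pure decision rule separately.*

The criterion is not necessary for ordinary MAIDs on arbitrary graphs, as the next example shows.

**Example 2.** Bob moves ($B$), Alice observes this and writes a note ($A_1$), and she later acts on the note alone ($A_2$). Her utility depends on $B$ and $A_2$, and Bob's depends on $A_2$. The block $\{A_1,A_2\}$ is contested. Yet every ordinary MAID on this graph has a pure NE, in which Bob plays a fixed action and Alice ignores her note and plays a best reply to that action. Constraints can remove her option of ignoring the note.

## 5 The Spread of Correlation

It is tempting to give each contested block a seed and stop there. However, a seed is a new common cause, and it can change what other agents rely on.

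**Example 3.** A fair bit $X$ is drawn. Each agent $j\in\{1,\dots,n\}$ has two binary decisions: a message $S_j$, which observes $X$, and a report $R_j$, which observes $S_1,\dots,S_j$. For each $j$, a separate eavesdropper observes $S_j$, makes a guess $E_j$, and receives $\mathbf 1[E_j=X]$. Agent $j$ has two utility nodes, $\mathbf 1[R_j=R_{j-1}]$ and $-\mathbf 1[E_j=X]$, where $R_0=X$.

**Proposition 4.** *In Example 3, every agent except agent 1 has sufficient recall. Nevertheless, in every mixed NE, none of the agents $1,\dots,n$ plays a behavioural policy.*

Agent 1 must protect its message with a one-time pad. Its key links $R_1$ to $X$ in a way that $S_1$ does not reveal. Agent 2 then needs a pad of its own, and so on.

Let $\mathcal G$ have no seeds, and let $\mathcal F$ be a family of sets of decisions, each set having a single owner. Form $\mathcal G+\mathcal F$ by adding, for each set in $\mathcal F$, a parentless seed whose children are that set. Call $\mathcal F$ **adequate** if every constrained MAID on $\mathcal G+\mathcal F$ has a seeded NE. Write $\mathcal F\preceq\mathcal F'$ if every set in $\mathcal F$ is contained in a set in $\mathcal F'$.

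**Theorem 2.** *Every MAID graph has an adequate family $\mathcal F^*$ of pairwise disjoint sets such that $\mathcal F^*\preceq\mathcal F$ for every adequate $\mathcal F$. It can be computed in polynomial time.*

*Proof sketch.* Give a seed to each contested block with two or more decisions. Recompute each agent's reliance in the presence of the other agents' seeds, and repeat. The process is monotone, and at its fixed point an agent's own seeds create no further reliance. ∎

Adequacy treats a seed like any other node, so menus may depend on its value. This covers, for instance, an agent who is committed to part of a mixed policy. One could instead treat seeds purely as randomising devices, to which menus cannot refer. Then $\mathcal F^*$ still suffices, and the seeds from the first round are still necessary by Proposition 2. Proposition 4 shows that seeds from later rounds can be necessary too. We do not claim that they always are in that setting.

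## 6 Applications and Conclusion

When an agent is a *team*, our results identify groups of members within which a shared secret is enough. The resulting equilibrium is stable even against deviations that the whole team coordinates. The groups can grow when a rival team starts to correlate, so they cannot be chosen for one team in isolation.

As an illustration, consider a finite-horizon *Markov game* between teams, with separate decision rules in each period. Each member observes the current state and a private signal, which may affect that period's rewards and transition. The state separates earlier periods from later rewards, so every block lies within one period. One seed per team per period is therefore adequate. If the state is only partly observed, blocks can extend over several periods, and Theorem 2 computes how far.

We have characterised the graphs that guarantee pure, behavioural and seeded equilibria in constrained MAIDs with forgetful agents. Forgetting threatens existence exactly when it ties together decisions that lie on a feedback loop through other agents. The criterion concerns existence, and does not make equilibria easy to compute. Absent-mindedness remains to be treated, since a shared rule also depends on how often each of its decisions meets a given context.

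## A Strategic Relevance and Blocks

Let $H_D$ be the moral graph on $\mathrm{An}(\mathbf U_D)$, that is, the undirected graph obtained by making the family of each of these nodes a clique. By two standard descriptions of d-connection [12, 17], each of the following is equivalent to $D\triangleright V$.

- **(M)** $V\in\mathrm{An}(\mathbf U_D)$, and $H_D$ contains a path from $\mathbf{Fa}_V$ to $\mathbf U_D$ that avoids $\mathbf{Fa}_D$.
- **(W)** Some walk starts with the edge $\mathsf M_V\to V$, continues in $\mathcal G$ and ends in $\mathbf U_D$, with every collider in $\mathbf{Fa}_D$ and no non-collider in $\mathbf{Fa}_D$. Nodes may repeat, and each occurrence is judged separately.

We often use two consequences, for non-utility nodes $V$.

- **(R1)** If $D\triangleright V$, then $V\in\mathrm{An}(\mathbf U_D)$.
- **(R2)** If $V\in\mathrm{An}(\mathbf U_D)$ and $V$ is not an ancestor of $D$, then $D\triangleright V$. This holds because a directed path from $V$ to $\mathbf U_D$ then avoids $\mathbf{Fa}_D$.

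Two decisions of the same agent form a **mutual pair** if each relies on the other.

**Lemma 1.** *(a) Any two members of a block are joined by a chain of mutual pairs.*

*(b) Let $K$ be a block, and let $D\notin K$ have the same owner and rely on a member of $K$. Then $D$ is an ancestor of every member of $K$. It also relies on every member of $K$, and on every node on which a member relies.*

*Proof.* First let $D$ and $E$ have the same owner, with $D\triangleright E$ but not $E\triangleright D$. By (R1) they have a common descendant among the owner's utility nodes, so $D\in\mathrm{An}(\mathbf U_E)$. By (R2), $D$ is an ancestor of $E$. Hence $\mathbf U_E\subseteq\mathbf U_D$ and $H_E\subseteq H_D$. Suppose $E\triangleright V$, and take a path as in (M). It cannot meet $\mathbf{Fa}_D$, since its tail would then show $E\triangleright D$. So the same path shows $D\triangleright V$.

Call the connected components of the graph of mutual pairs *classes*. If $D$ lies outside a class of its owner, any reliance of $D$ on a member is one-way. Applying the previous paragraph along chains of mutual pairs proves (b) for classes.

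For distinct classes of one agent, write $K_1>K_2$ if a member of $K_1$ relies on a member of $K_2$. This relation is asymmetric. Otherwise some $D\in K_1$ would rely on all of $K_2$ and some $E\in K_2$ on all of $K_1$, and they would form a mutual pair. It is then transitive by (b) for classes. So it is acyclic, and the classes are exactly the blocks. ∎

Let $K$ be a block or a single decision of agent $i$. Let $\mathbf R_K$ consist of $K$ and all nodes on which a member relies. Put $\mathbf P_K=\bigcap_{D\in K}\mathbf{Pa}_D$ and $\mathbf U_K=\bigcup_{D\in K}\mathbf U_D$.

**Lemma 2.** *For arbitrary CPDs at all non-utility nodes,*
$$EU^i=c+\sum_{p\in\mathrm{dom}(\mathbf P_K)}w(p)f(p),$$
*where:*

- *$c$ does not depend on the rules of $K$;*
- *$w(p)$ is a polynomial with non-negative coefficients in the CPD entries of nodes outside $\mathbf R_K$, and is positive whenever $\Pr(\mathbf P_K=p)>0$;*
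- *$f(p)$ involves only the CPDs of nodes in $\mathbf R_K$, and involves the rules of $K$ only at contexts that agree with $p$.*

*Proof.* Let $c$ be the expected sum of agent $i$'s utility nodes outside $\mathbf U_K$. If $\mathbf U_K$ is empty, take $w=1$ and $f=0$. Otherwise every $D\in K$ has $\mathbf U_D\neq\varnothing$, and $\mathbf R_K\subseteq\mathrm{An}(\mathbf U_K)$. Let $\mathbf O$ be the set of non-utility nodes in $\mathrm{An}(\mathbf U_K)\setminus\mathbf R_K$.

Every $V\in\mathbf O$ is a proper ancestor of every member of $K$. Indeed, $V\in\mathrm{An}(\mathbf U_D)$ for some $D\in K$, so $V$ is an ancestor of $D$ by (R2). If $D'\in K$ relies on $D$, then $V\in\mathrm{An}(\mathbf U_{D'})$ by (R1), so $V$ is an ancestor of $D'$ too. Strong connectivity gives the rest.

Now let $V\in\mathbf O$, $W\in\mathbf R_K\cup\mathbf U_K$ and $Y\in\mathbf{Fa}_V\cap\mathbf{Fa}_W$. We claim that $Y\in\mathbf P_K$. By the previous paragraph $Y\notin K$. For $D\in K$ we have
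$$D\triangleright W\ \text{ or }\ W\in\mathbf U_D\quad\Longrightarrow\quad Y\in\mathbf{Pa}_D.\tag{1}$$
To see this, note that the clique $\mathbf{Fa}_W$ is joined to $\mathbf U_D$ in $H_D$ by a path avoiding $\mathbf{Fa}_D$. If $Y\notin\mathbf{Fa}_D$, this path can be started at $Y$, giving $D\triangleright V$, a contradiction.

So $Y$ is a parent of some $D\in K$: directly if $W\in K$, and by (1) otherwise. Applying (1) with $D$ in the role of $W$ shows that $Y$ is a parent of every member that relies on $D$. Strong connectivity proves the claim.

The expected sum of the nodes in $\mathbf U_K$ is the sum, over values of their non-utility ancestors, of
$$\Big[\prod_{V\in\mathbf O}\Pr(v\mid\mathbf{pa}_V)\Big]\Big[\prod_{W\in\mathbf R_K}\Pr(w\mid\mathbf{pa}_W)\sum_{U\in\mathbf U_K}U(\mathbf{pa}_U)\Big].$$
By the claim, the brackets share only variables in $\mathbf P_K$. Fix $p$ and sum each bracket over its other variables to obtain $w(p)$ and $f(p)$. The same computation, with the utility sum replaced by 1, shows that $w(p)$ is a factor of $\Pr(\mathbf P_K=p)$. ∎

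## B Proofs

### Proof of Proposition 1

**Auxiliary payoffs.** Let $\mu=(\mu_K)$ give each block a distribution over its pure policies, with independent draws. For a block $K$ of agent $i$, let $\mathbf T_K$ be the set of $i$'s decisions in $\mathbf R_K\setminus K$. For a pure policy $\sigma_K$ of $K$, define $v_K(\sigma_K,\mu)$ as the maximum of $EU^i$ over pure policies for $\mathbf T_K$ when:

- $K$ follows $\sigma_K$;
- the other agents' decisions in $\mathbf R_K$ follow their parts of the draws from $\mu$;
- every decision outside $\mathbf R_K$ is uniform on its whole domain, regardless of its menus.

The function $v_K$ is continuous in $\mu$. It depends only on those $\mu_{K'}$ with $K\to K'$ in the block graph.

Process the strongly connected components of the block graph, each after those to which it points. For an uncontested block, let $\mu_K$ be a point mass on a maximiser of $v_K$. For a component of contested blocks, apply Kakutani's theorem to the correspondence that assigns to each block the distributions supported on the maximisers of $v_K(\cdot,\mu)$. Its values are non-empty and convex, and its graph is closed. We obtain $\mu$ such that every $\mu_K$ is supported on maximisers of $v_K(\cdot,\mu)$.

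**Best responses.** Fix an agent $i$. The other agents' play can be represented by CPDs on the same graph $\mathcal G$. For each of their contested blocks with several decisions, append the block's draw to the value of its common seed. The members read this draw, and all other nodes ignore it. For a contested block with one decision, average its rule. Their remaining blocks are deterministic. Agent $i$ observes none of the enlarged seeds, so its contexts are unchanged. We keep this representation, including its chance CPDs, fixed.

Choose $\sigma_K$ in the support of $\mu_K$ for each block of $i$, and let $\sigma$ be the resulting pure policy.

*Claim.* If the other agents' decisions in $\mathbf R_K$ follow $\mu$ and $\mathbf T_K$ follows $\sigma$, then $\sigma_K$ maximises $EU^i$ among the pure policies of $K$, whatever CPDs the decisions outside $\mathbf R_K$ have.

We first note a consequence. Let $\mathbf T$ be a union of blocks of $i$ that satisfy the claim, with $\mathbf T_{K'}\subseteq\mathbf T$ for each block $K'\subseteq\mathbf T$. Suppose the other agents follow $\mu$ on $\mathbf R_{K'}$ for each such block. Starting from any pure policy on $\mathbf T$, switch its blocks to $\sigma$ one at a time, each after those on which it relies. By the claim, $EU^i$ never decreases. So $\sigma$ is jointly optimal on $\mathbf T$.

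We prove the claim by induction along the acyclic reliance order on $i$'s blocks. By Lemma 1(b), $\mathbf T_K$ is a union of blocks $K'$ with $\mathbf R_{K'}\subseteq\mathbf R_K\setminus K$. By the induction hypothesis and the consequence above, the maximum defining $v_K(\sigma'_K,\mu)$ is attained by $\sigma$ on $\mathbf T_K$, for every $\sigma'_K$.

Hence $\sigma_K$ maximises $\sum_p w_0(p)f(p)$, where $w_0$ is the weight from Lemma 2 when the decisions outside $\mathbf R_K$ are uniform. Every member of $K$ observes $\mathbf P_K$, so a pure policy of $K$ is a separate choice for each $p$. Thus $\sigma_K$ maximises $f(p)$ whenever $w_0(p)>0$. Changing the rules outside $\mathbf R_K$ leaves $f$ unchanged. It gives $w(p)>0$ only where $w_0(p)>0$, because uniform rules have full support. This proves the claim.

Taking $\mathbf T$ to be all of $i$'s decisions shows that $\sigma$ is a best response. So $\mu$ is an NE.

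**Support size.** The distribution $\mu_K$ affects play only through the mean of the vector $\big(\prod_{D\in K}\sigma_D(d\mid\mathbf{pa}_D)\big)$, indexed by $\mathrm{dom}(\bigcup_{D\in K}\mathbf{Fa}_D)$. By Carathéodory's theorem we can keep this mean while reducing the support to the stated size. No equilibrium payoff or deviation payoff changes. ∎

### Proof of Proposition 2

Let $i$ own $K$.

**Step 1: a loop with a reversible link.** Say that a decision $D$ *responds to* a decision $E$ if $D\triangleright E$ and either their owners differ or they form a mutual pair. Since $K$ is contested, Lemma 1(a) gives a sequence
$$B_0,B_1,\dots,B_r,B_{r+1},\qquad r\ge1,$$
in which each decision responds to the next, with $B_0,B_{r+1}\in K$ and $B_1,\dots,B_r\notin K$. Take $r$ minimal. Then $B_1,\dots,B_r$ are distinct and there are *no shortcuts*:

- no member of $K$ responds to $B_l$ for $2\le l\le r$;
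- for $1\le j<r$, $B_j$ responds to no member of $K$ and to no $B_l$ with $j+2\le l\le r$.

Call $(B_j,B_{j+1})$ *link $j$*, and call it *crossing* if its owners differ. Links $0$ and $r$ are crossing, because mutual pairs lie within blocks.

We can arrange that some crossing link $j^*$ has $B_{j^*+1}$ not an ancestor of $B_{j^*}$. Suppose no crossing link $j\ge1$ has this property. Consider a maximal run $B_a,\dots,B_b$ with one owner, where $1\le a\le b\le r$, and put $E=B_{b+1}$. Link $b$ is crossing, so $E$ is an ancestor of $B_b$.

If $a\le j<b$ and $E$ is an ancestor of $B_{j+1}$, then $E\in\mathrm{An}(\mathbf U_{B_j})$ by (R1). Reliance of $B_j$ on $E$ would be a shortcut, so $E$ is an ancestor of $B_j$ by (R2). Thus $E$ is an ancestor of $B_a$.

Chaining the runs shows that $B_{r+1}$ is a proper ancestor of $B_1$. By (R1), $B_1$ is an ancestor of a utility node of $i$. So $B_{r+1}\triangleright B_1$ by (R2), and we may take $B_0=B_{r+1}$ and $j^*=0$.

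**Step 2: gadgets.** We build one gadget for each link and one for each mutual pair in $K$. The two *ends* of a gadget $g$ are called its *reader* $R_g$ and *source* $S_g$, and satisfy $R_g\triangleright S_g$. For a crossing link $j$, the reader is $B_j$. For a mutual pair, whether in $K$ or on the loop, we choose the reader so that it is not an ancestor of the source. A gadget belongs to the owner of its reader.

Fix $g$, write $R=R_g$ and $S=S_g$, and take a walk as in (W). It has the form
$$\mathsf M_S\to S\dashrightarrow W_1\dashleftarrow Y_1\dashrightarrow W_2\ \cdots\ W_k\dashleftarrow Y_k\dashrightarrow U,\qquad U\in\mathbf U_R,$$
where dashed arrows are directed paths. Only the path from $S$ to $W_1$ may have length zero. If $k=0$, the walk runs directly from $S$ to $U$. No collider $W_j$ equals $R$, since its predecessor would then be a non-collider in $\mathbf{Fa}_R$. So every $W_j$ is a parent of $R$.

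Toss independent fair $\pm1$ coins: $x_0$ at $S$, $x_j$ at $Y_j$, and $y$ at $R$. Give each occurrence of a non-utility node of $\mathcal G$ on the walk its own $\pm1$ *entry*. Non-colliders hold the coin at the top of their directed path, copied from parent to child. The collider $W_j$ holds $x_{j-1}x_j$.

Give $R$ an entry equal to $y$ times the product of the collider entries, which is $yx_0x_k$. Copy it through new entries along a directed path from $R$ to $U$. From its parents, $U$ can now compute
$$u_g=(yx_0x_k)\,x_k=yx_0 .$$
The only entries of $g$ at parents of $R$ are the products $x_{j-1}x_j$. These are jointly independent of $x_0$.

**Step 3: the game.** Different gadgets use separate coins and entries. The value of a node is the tuple of all its entries; a node without entries is given one fixed at $+1$. Each node computes its value from its own coins and its parents' values. A utility node equals the sum of $\lambda_gu_g$ over the gadgets whose walks end there. We set $\lambda_g=1$, except that the gadget $g^*$ of link $j^*$ has $\lambda_{g^*}=-\Lambda$.

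Call the decisions in $L=K\cup\{B_1,\dots,B_r\}$ *live*. For $D\in L$, let $I_D$ indicate the *special context*, in which every entry of every parent is $+1$. If $z_1,\dots,z_m$ are the coins tossed at $D$, put
$$s_D=\tfrac12\Big(\prod_l(1+z_l)-\prod_l(1-z_l)\Big).$$
This is the sum of all products of an odd number of these coins. Set $\gamma_D=1$ for $D\in K$, and $\gamma_{B_j}=\delta^{r+1-j}$ for $1\le j\le r$.

In its special context, a live decision has two menu items, indexed by $t_D=\pm1$. Under item $t_D$, its coins have density $1+\varepsilon\gamma_Dt_Ds_D$ relative to fair coins. Every other menu has a single item, given by fair coins. We will choose $\Lambda$ large, then $\delta>0$ small, and then $\varepsilon>0$ small.

A pure profile is a vector $t\in\{\pm1\}^L$. It gives the coins the joint density $\prod_{D\in L}(1+\varepsilon\gamma_Dt_DI_Ds_D)$. Writing $\mathbb E_0$ for expectation under fair coins,
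$$\mathbb E_t[u_g]=\sum_{A\subseteq L}\alpha_g(A)\prod_{D\in A}\varepsilon\gamma_Dt_D,\qquad \alpha_g(A)=\mathbb E_0\Big[u_g\prod_{D\in A}I_Ds_D\Big].$$

**Step 4: the coefficients.** The indicator $I_D$ depends only on coins tossed at proper ancestors of $D$. We use four facts.

- **(A1)** $\alpha_g(A)\ge0$, and $\alpha_g(\{R_g,S_g\})>0$. Indeed, $I_D$ is a product of factors $(1+\text{entry})/2$. So the integrand is a non-negative combination of products of coins, each with mean 0 or 1. When $A=\{R_g,S_g\}$, one of these products is $u_g\,yx_0=1$.
- **(A2)** $\alpha_g(A)=0$ if an end of $g$ is not an ancestor of any member of $A$. That end's coin in $u_g$ then occurs in no other factor.
- **(A3)** $\alpha_g(A)=0$ if some $C\in A$ is neither an end of $g$ nor an ancestor of another member of $A$. The coins of $C$ then occur only in $s_C$, which has mean zero.
- **(A4)** $\alpha_g(\{R_g\})=\mathbb E_0[ys_{R_g}]\,\mathbb E_0[x_0I_{R_g}]=0$, by the independence noted in Step 2.

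It follows that $\alpha_g(\{D\})=0$ whenever $D$ and $g$ have the same owner. Use (A3) if $D$ is not an end, (A4) if it is the reader, and (A2) if it is the source. In the last case the ends form a mutual pair, so the reader is not an ancestor of $D$.

Hence the terms containing $t_D$ in the expected utility of $D$'s owner sum to
$$\varepsilon^2\gamma_Dt_D\Big(\sum_{C\in L\setminus\{D\}}J(D,C)\,\gamma_Ct_C+O(\varepsilon)\Big),\qquad J(D,C)=\sum_g\lambda_g\alpha_g(\{D,C\}),\tag{2}$$
where $g$ ranges over that owner's gadgets. The bracket does not involve $t_D$. Constants in $O(\cdot)$ depend only on the gadgets and on $\Lambda$. We need two properties of $J$.

**(J1)** *$J(D,C)=0$ unless $D$ responds to $C$.* Suppose $D$ does not rely on $C$. Give all other live decisions fair coins, which amounts to setting their $t$ to 0. The coefficient of $t_D$ is then exactly $\varepsilon^2\gamma_D\gamma_CJ(D,C)t_C$. By Lemma 2 for the single decision $D$, it also equals $w(p)\beta$, where $p$ is the special context and $\beta$ does not depend on $t_C$. At $t_C=0$ the coefficient vanishes and $p$ has positive probability, so $\beta=0$. Thus $J(D,C)=0$. If $D$ and $C$ have the same owner, then $J(D,C)=J(C,D)$, so a non-zero value requires reliance in both directions.

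**(J2)** *$g^*$ contributes to $J(D,C)$ only if $D$ belongs to the owner of $g^*$ and $C=S_{g^*}$.* The first condition is part of the definition of $J$. It implies $D\neq S_{g^*}$, since link $j^*$ is crossing. Suppose also that $C\ne S_{g^*}$ and $\alpha_{g^*}(\{D,C\})\ne0$. One of $D,C$ is not an ancestor of the other, and by (A3) it must be $R_{g^*}$. By (A3) again, the other is an ancestor of $R_{g^*}$. By Step 1, $S_{g^*}$ is then an ancestor of neither, which contradicts (A2).

Define the strengths of the links by
$$\ell_0=\sum_{D\in K}J(D,B_1),\qquad \ell_j=J(B_j,B_{j+1})\ \ (1\le j<r),\qquad \ell_r=\sum_{D\in K}J(B_r,D).$$
By (J2), $g^*$ contributes to no $\ell_j$ with $j\ne j^*$, and to no $J(D,C)$ with $D,C\in K$. So by (A1), $\ell_j>0$ for $j\neq j^*$, and $J$ is non-negative within $K$ and positive on its mutual pairs. Also by (A1), $\ell_{j^*}<0$ for large $\Lambda$. Fix such a $\Lambda$, so that
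$$\ell_0\ell_1\cdots\ell_r<0.\tag{3}$$

**Step 5: equilibria.** Suppose $t$ is not constant on $K$. By Lemma 1(a), some mutual pair in $K$ disagrees. Setting $t_D=1$ throughout $K$ raises the quadratic terms of $EU^i$ within $K$ by at least a positive constant times $\varepsilon^2$. The other terms change by $O(\varepsilon^2\delta+\varepsilon^3)$. For small $\delta$ and $\varepsilon$ this is a strict gain, whatever the other switches are. So in every NE the switches in $K$ agree almost surely.

Suppose their common value is almost surely a constant $\tau$. For $D=B_r$, the bracket in (2) is $\ell_r\tau+O(\delta)+O(\varepsilon)$ on every pure profile in the support. Therefore $t_{B_r}=\tau\operatorname{sgn}\ell_r$ almost surely.

For $1\le j<r$, (J1) and the absence of shortcuts make the bracket for $B_j$ equal to
$$\gamma_{B_{j+1}}\big(\ell_jt_{B_{j+1}}+O(\delta)\big)+O(\varepsilon).$$
Take $\delta$ small and $\varepsilon$ much smaller than $\delta^r$. Downward induction gives $t_{B_1}=\tau\operatorname{sgn}(\ell_1\cdots\ell_r)$ almost surely.

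Now let agent $i$ negate all the switches in $K$. The quadratic terms within $K$ are unchanged. By (J1) and the absence of shortcuts, the only other quadratic terms of $EU^i$ that involve $K$ pair it with $B_1$. So $EU^i$ changes by
$$-2\varepsilon^2\delta^r\ell_0\,\tau\,t_{B_1}+O(\varepsilon^3),$$
which is positive by (3). This contradicts equilibrium. ∎

### Proof of Proposition 3

Start from the game just constructed. For a live decision $D$ with $m$ coins, put $q=\varepsilon\gamma_D$, and take $\varepsilon$ small enough that $q<2^{-m}$. For the other decisions put $q=0$. Write $[d]$ for the point mass at $d$.

In the special context $c$, let $d^+$ and $d^-$ be the actions that result when all coins of $D$ are $+1$ and $-1$ respectively. The function $s_D$ equals $\pm2^{m-1}$ on these two outcomes and is zero elsewhere. So the two menu items are $(1-q)\rho_c+q[d^\pm]$, for one distribution $\rho_c$. In any other context $c$, the single menu item can be written as $(1-q)\rho_c+q[d_c]$ for some action $d_c$.

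Append an independent *instruction* to a chance parent that only $D$ observes. With probability $1-q$, it is a table naming one permitted action for each context $c$, drawn from $\rho_c$. With probability $q$, it is the symbol "free". This symbol permits $d^+$ and $d^-$ in the special context, and only $d_c$ in any other context $c$. Chance nodes ignore the instructions.

Now remove the menus. At a utility node of $D$'s owner whose parents include $\mathbf{Fa}_D$, charge a fine when the action is not permitted. Make the fine larger than the range of any agent's original total utility. This defines an ordinary MAID on $\mathcal G$.

Call a pure rule *obedient* if it always picks a permitted action. Obedient rules correspond bijectively to the pure rules of the constrained game, and payoffs are preserved. All obedient profiles reach the same contexts with positive probability. This is because every outcome of the coins has positive probability, and the instruction for $D$ is independent of the rest of its context.

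Fix a way of *correcting* each pure rule, by replacing its forbidden choices with permitted ones. Whatever the others do, a policy and its correction produce the same play until the agent first incurs a fine. So correction is a strict gain if a fine has positive probability.

In a mixed NE, therefore, no fine is incurred, and correction changes only contexts that obedient play never reaches. Equilibrium payoffs and the payoffs of obedient deviations are unaffected. The corrected profile is thus an NE of the constrained game. ∎

### Proof of Theorem 1

The NE of Proposition 1 is seeded, and it is pure if no block is contested. This proves sufficiency in parts 1 and 3, including for ordinary MAIDs.

If some block $K$ is contested, the game of Proposition 2 has no pure NE. Suppose also that $|K|\ge2$, that no seed is observed by all of $K$, and that this game has a seeded NE. Let $T$ be the common value of the switches in $K$.

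For each random variable $\xi$ in Definition 3, some member of $K$ has a rule that does not depend on $\xi$. Redrawing $\xi$ alone therefore leaves $T$ unchanged almost surely. Redrawing all these variables, one at a time, shows that $T$ almost surely equals an independent copy of itself. So $T$ is constant, which contradicts Proposition 2.

This proves necessity in parts 1 and 3. Part 2 is part 3 with no node designated as a seed. The map in Proposition 3 acts rule by rule, so it preserves pure and seeded policies. This gives the final assertion. ∎

### Proof of Proposition 4

Each eavesdropper has one decision, and so has sufficient recall. For $j\ge2$, the set $\mathbf U_{R_j}$ consists of the node $\mathbf 1[R_j=R_{j-1}]$. After $\mathbf{Fa}_{R_j}$ is deleted from $H_{R_j}$, the component of this node contains only itself and $R_{j-1}$. By (M), $R_j$ does not rely on $S_j$, so agent $j$ has sufficient recall.

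Fix a mixed NE. We show by induction that $R_j=X$ almost surely and that $S_j$ is independent of $X$. Assume $R_{j-1}=X$ almost surely, which agent $j$ cannot affect. Agent $j$ could draw a fair key $k$ and play $S_j=X\oplus k$ and $R_j=S_j\oplus k$. This earns $1/2$.

The eavesdropper best responds, so it is right with probability at least $1/2$, with equality only if $S_j$ is independent of $X$. Agent $j$'s equilibrium payoff can therefore reach $1/2$ only if $R_j=X$ almost surely and $S_j$ is independent of $X$. This completes the induction.

Different agents randomise independently, so the messages are conditionally independent given $X$. Hence $(S_1,\dots,S_j)$ is independent of $X$. If agent $j$ played a behavioural policy, $R_j$ would be independent of $X$ too. This contradicts $R_j=X$. ∎

### Proof of Theorem 2

For decisions $D$ and $E$, write $D\triangleright_{\mathcal F}E$ if $D$ relies on $E$ after adding to $\mathcal G$ only those seeds of $\mathcal F$ that do not belong to $D$'s owner. Apply Definition 4 to this relation, and let $\Phi(\mathcal F)$ be the family of contested blocks with two or more members. We make three observations.

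1. If a reliance relation is enlarged, each contested block lies in a contested block of the new relation. Blocks can only merge, and edges between different owners survive.
2. If $\mathcal F\preceq\mathcal F'$, then $\triangleright_{\mathcal F}$ is contained in $\triangleright_{\mathcal F'}$. In a walk as in (W), replace each seed by one whose children include its children.
3. The relation $\triangleright_{\mathcal F}$ is contained in reliance in $\mathcal G+\mathcal F$, since the same walk still satisfies (W).

By the first two observations, $\Phi$ is monotone. Put $\mathcal F_0=\varnothing$ and $\mathcal F_{k+1}=\Phi(\mathcal F_k)$. Regarding uncovered decisions as singletons, this is a sequence of successively coarser partitions. It reaches a fixed point $\mathcal F^*$ in at most as many rounds as there are decisions, and each round takes polynomial time.

If $\mathcal F$ is adequate, then Theorem 1 and observations 1 and 3 give $\Phi(\mathcal F)\preceq\mathcal F$. By induction $\mathcal F_k\preceq\mathcal F$ for all $k$, so $\mathcal F^*\preceq\mathcal F$.

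To see that $\mathcal F^*$ is adequate, we show that reliance between decisions in $\mathcal G+\mathcal F^*$ equals $\triangleright_{\mathcal F^*}$. Take a walk as in (W) witnessing $D\triangleright E$ in $\mathcal G+\mathcal F^*$. Suppose it visits a seed of $D$'s owner. Consider the last such visit, to the seed $Z$ of some $K\in\mathcal F^*$. Since $Z$ has no parents, it is a non-collider. Hence $Z\notin\mathbf{Fa}_D$ and $D\notin K$.

The walk leaves $Z$ to some $A'\in K$, and its remainder shows $D\triangleright_{\mathcal F^*}A'$. In the graph containing only the other agents' seeds, $K$ is a block. By Lemma 1(b), $D$ is an ancestor of every member of $K$.

On the other hand, the walk enters $Z$ from some $A\in K$, against the direction of the edge. It began along an edge, so $A$ is an ancestor of the preceding collider, which lies in $\mathbf{Fa}_D$. Thus $A$ is an ancestor of $D$, which contradicts acyclicity.

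So the walk uses only other agents' seeds, and the two relations coincide. The contested blocks of $\mathcal G+\mathcal F^*$ with two or more members are therefore exactly the sets in $\Phi(\mathcal F^*)=\mathcal F^*$. Each observes a common seed, so $\mathcal F^*$ is adequate by Theorem 1. ∎
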